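\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\kernel}{Ker}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\FGM}{FGM}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\angles}[1]{\langle #1\rangle}

\title{Decentralized Strongly-Convex Optimization with Affine Constraints:
A Short Proof of the Accelerated Bounds}
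\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Decentralized Optimization with Affine Constraints}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A network of agents has to minimize a sum of $L$-smooth, $\mu$-strongly convex
local functions under a constraint $Bx=0$. Rogozin, Yarmoshik, Kopylova and
Gasnikov showed that $N=O(\sqrt{L/\mu}\log(1/\eps))$ primal or dual oracle calls
are enough, together with $O(N\sqrt{\chi(W)})$ communication rounds and
$O(N\sqrt{\chi(B^\top B)})$ multiplications by $B$ and $B^\top$. Here $W$ is the
communication matrix and $\chi$ is the condition number. Their primal bound rests
on the convergence theory of an accelerated saddle-point method. We give a short
self-contained proof of the primal, globally dual and locally dual bounds that
needs no such theory. The main observation is that the classical method of
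multipliers, with $O(\sqrt{L/\mu})$ fast gradient steps per iteration, reduces
the distance to the solution by a constant factor. This follows from two
estimates and the triangle inequality, and no logarithmic factor is lost.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In sensor networks, power systems and distributed learning, agents often have to
agree on a decision that minimizes their total cost and satisfies linear
equations, while talking only to their neighbors. A first-order method for such a
problem spends three resources: oracle calls, communication rounds and
multiplications by the constraint matrix.

Without the linear equations, lower bounds and an optimal dual method are given
in \cite{scaman}, and an optimal primal method in \cite{opapc}. Rogozin,
Yarmoshik, Kopylova and Gasnikov \cite{source} added affine constraints and
obtained accelerated bounds on all three resources. These bounds are collected in
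Theorem~\ref{thm:main} below. The hard part is the primal bound, which
\cite{source} derives from the convergence theorem for the saddle-point method
APDG \cite{apdg}, a spectral lemma on Kronecker sums and Chebyshev acceleration.
The works closest to our argument are the following.

The paper \cite{salim} gives an optimal method for smooth strongly convex
minimization under affine constraints. It can replace APDG, and the results of
\cite{mixed} on more general decentralized constraints are built on it. Further
accelerated primal-dual methods are analyzed in \cite{chenwei,condat,ligrigas}.
In this line of work, momentum steps alternate with multiplier updates, so
acceleration has to be proved anew for the coupled iteration. In
\cite{ligrigas,salim}, for example, this is done with a Lyapunov function that
mixes a Bregman divergence with primal and dual distances, and with several step
sizes tuned jointly.

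The authors of \cite{ideal} separate the two kinds of steps. For consensus
problems, they apply a warm-started fast gradient method to a preconditioned
augmented Lagrangian. Our primal algorithm is essentially their scheme with the
outer momentum removed. Their analysis goes through an inexact accelerated
proximal point method with a schedule of inner accuracies, and its bounds carry
an extra factor that is logarithmic in the condition numbers. It therefore does
not give Theorem~\ref{thm:main}.

The method of multipliers is due to Hestenes \cite{hestenes} and Powell
\cite{powell}, and comparing its inexact step with the exact one goes back to
Rockafellar \cite{rockafellar}. Inner loops of fixed length are also used in
\cite{halpern,sadiev}. Polynomial preconditioning of the communication matrix
comes from \cite{scaman}, and preconditioning $W$ and $B^\top B$ separately comes
from \cite{source}.

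Our contribution is the proof of Lemma~\ref{lem:contraction}, which replaces the
convergence theory of accelerated primal-dual methods. Acceleration enters only
through Nesterov's $O(1/T^2)$ bound for unconstrained convex minimization, whose
proof we include. The same bound yields the preconditioner and the dual methods,
so Chebyshev polynomials are not needed either. We prove the complexity bounds of
\cite{source} under the same assumptions, using simpler algorithms. We make no
claim about the iterates of APDG, and our absolute constants are larger than
those of \cite{salim}.

Section~\ref{sec:preliminaries} recalls the fast gradient method.
Section~\ref{sec:problem_statement} states the theorem and merges all constraints
into one well-conditioned matrix. Sections~\ref{sec:primal}, \ref{sec:global}
and~\ref{sec:local} prove the primal, globally dual and locally dual bounds. The
last two follow the reductions of \cite{source}.

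\section{Preliminaries}\label{sec:preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm, $\otimes$ for the Kronecker
product, $\mI$ for an identity matrix and $\col(x_1,\ldots,x_m)$ for the vector
obtained by stacking $x_1,\ldots,x_m$. For a symmetric positive semi-definite
matrix $S$ we put $\norm{v}_S^2=\angles{v,Sv}$ and
$\chi(S)=\lambda_{\max}(S)/\lambda_{\min}^+(S)$, where $\lambda_{\min}^+$ is the
least positive eigenvalue. By convention, $\chi(0)=1$.

A differentiable function $g$ on a Euclidean space is $\mu$-strongly convex if
the left inequality in
\[
 \frac{\mu}{2}\norm{e}^2\le g(x+e)-g(x)-\angles{\nabla g(x),e}\le\frac L2\norm{e}^2
\]
holds for all $x,e$, and $L$-smooth if the right one does. We use two textbook
facts about functions with both properties, where $0<\mu\le L$. First
\cite[Section~2.1]{nesterovbook},
\begin{equation}\label{eq:monotone}
 \angles{\nabla g(x)-\nabla g(x'),x-x'}\ge
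 \max\Big\{\mu\norm{x-x'}^2,\ \frac1L\norm{\nabla g(x)-\nabla g(x')}^2\Big\}.
\end{equation}
Second, the conjugate $g^*(q)=\max_x[\angles{q,x}-g(x)]$ is $1/L$-strongly convex
and $1/\mu$-smooth, and $\nabla g^*$ is the inverse map of $\nabla g$
\cite[Theorems~4.20 and~5.26]{beck}. The second fact is needed only for the dual
approaches.

Let $g$ be convex and $\Lambda$-smooth. The fast gradient method starts from
$v_0=x_0$ and, for $j=1,\ldots,T$ and $\theta_j=2/(j+1)$, computes
\[
 w_j=(1-\theta_j)x_{j-1}+\theta_jv_{j-1},\quad
 x_j=w_j-\frac{\nabla g(w_j)}{\Lambda},\quad
 v_j=v_{j-1}-\frac{\nabla g(w_j)}{\theta_j\Lambda}.
\]
We denote its output $x_T$ by $\FGM_T(g,\Lambda,x_0)$. The next lemma is
Nesterov's bound \cite{nesterov83} with its standard proof (see, e.g.,
\cite{tseng}).

\begin{lemma}\label{lem:fgm}
If $\hat x$ minimizes $g$, then
$g(x_T)-g(\hat x)\le 2\Lambda\norm{x_0-\hat x}^2/T^2$.
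\end{lemma}
\begin{proof}
Put $\delta_j=g(x_j)-g(\hat x)\ge0$, $r_j=\norm{v_j-\hat x}^2$ and
$q=\nabla g(w_j)$. Smoothness gives $g(x_j)\le g(w_j)-\norm{q}^2/(2\Lambda)$.
Convexity gives $g(w_j)\le g(u)+\angles{q,w_j-u}$ for every $u$. We average this
over $u=x_{j-1}$ and $u=\hat x$ with weights $1-\theta_j$ and $\theta_j$ and get
\[
 \delta_j-(1-\theta_j)\delta_{j-1}
 \le\theta_j\angles{q,v_{j-1}-\hat x}-\frac{\norm{q}^2}{2\Lambda}
 =\frac{\theta_j^2\Lambda}{2}(r_{j-1}-r_j).
\]
Multiply by $(j+1)^2$. Since $(j+1)^2(1-\theta_j)=j^2-1$, we obtain
\[
 (j+1)^2\delta_j-(j^2-1)\delta_{j-1}\le2\Lambda(r_{j-1}-r_j).
\]
Summing over $j=1,\ldots,T$ yields $(T+1)^2\delta_T\le2\Lambda r_0$. \qed
\end{proof}

On a quadratic form, the method acts as a rough projector onto the kernel.

\begin{lemma}\label{lem:filter}
For every symmetric positive semi-definite $S$ there is a matrix $P_S$, a
polynomial in $S$, that equals the identity on $\kernel S$ and has norm at most
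$1/2$ on $\range S$. Applying $P_S$ takes at most
$K=\lceil4\sqrt{\chi(S)}\rceil$ multiplications by $S$.
\end{lemma}
\begin{proof}
For $S=0$ take $P_S=\mI$, which needs no multiplications. Otherwise let
$P_Sv=\FGM_K(\frac12\norm{\cdot}_S^2,\lambda_{\max}(S),v)$. Each step uses one
multiplication by $S$ and linear combinations with fixed coefficients, so $P_S$
is a polynomial in $S$. If $Sv=0$, the method stays at $v$. If $v\in\range S$,
then $P_Sv\in\range S$, and Lemma~\ref{lem:fgm} with $\hat x=0$ gives
\[
 \lambda_{\min}^+(S)\norm{P_Sv}^2\le\norm{P_Sv}_S^2
 \le\frac{4\lambda_{\max}(S)}{K^2}\norm{v}^2
 \le\frac{\lambda_{\min}^+(S)}{4}\norm{v}^2.
\]
Hence $\norm{P_Sv}\le\norm{v}/2$. \qed
\end{proof}

\section{Problem Statement}\label{sec:problem_statement}

The problem studied in \cite{source} is
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}\ \sum_{i=1}^m f_i(x)\quad\text{s.t. } Bx=0,
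\end{equation}
where $B\in\R^{p\times d}$ and $\kernel B\ne\{0\}$. The agents are the $m$ nodes
of a connected undirected graph. All of them know $B$, and only agent $i$ has
access to $f_i$.

\begin{assumption}\label{as:f}
The functions $f_1,\ldots,f_m$ are $L$-smooth and $\mu$-strongly convex, where
$0<\mu\le L$. We write $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{as:w}
The communication matrix $W\in\R^{m\times m}$ is symmetric and positive
semi-definite, $\kernel W=\spn\{\one\}$, and $W_{ij}=0$ whenever $i$ and $j$ are
distinct non-adjacent nodes.
\end{assumption}

Agent $i$ stores block $x_i$ of $\bx=\col(x_1,\ldots,x_m)$. Let
$F(\bx)=\sum_if_i(x_i)$. This function is $L$-smooth and $\mu$-strongly convex.
Evaluating $\nabla F$ or $\nabla F^*$ takes one call of $\nabla f_i$ or
$\nabla f_i^*$, respectively, at each node. Multiplication by $W\otimes\mI$ is one
communication round, and multiplication by $\mI\otimes B^\top B$ is local. Let
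$x^*$ be the solution of \eqref{eq:problem} and $\bx^*=\one\otimes x^*$.

For the locally dual approach, let the columns of $E$ form an orthonormal basis
of $\kernel B$ and put $h_i(t)=f_i(Et)$. Since $E$ is an isometry, all $h_i$ are
$L_t$-smooth and $\mu_t$-strongly convex with some constants
$\mu\le\mu_t\le L_t\le L$. Any such constants may be used below.

\begin{theorem}[the bounds of \cite{source}]\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:w} hold. Let $\bx^0\in\R^{md}$,
$D=\norm{\bx^0-\bx^*}+\norm{\nabla F(\bx^*)}/\mu$ and $0<\eps\le D/2$. In each of
the following settings, a decentralized method finds $\bx$ with
$\norm{\bx-\bx^*}\le\eps$ at the stated cost. The constants in $O(\cdot)$ are
absolute.
\begin{enumerate}
\item[(a)] With the primal oracle $\nabla f_i$:
\begin{align*}
 &N=O\Big(\sqrt{L/\mu}\,\log\frac D\eps\Big)\ \text{oracle calls per node},\\
 &O\big(N\sqrt{\chi(W)}\big)\ \text{communication rounds},\\
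 &O\Big(N\sqrt{\chi(B^\top B)}\Big)\ \text{multiplications by $B$ and $B^\top$ per node}.
\end{align*}
\item[(b)] With the dual oracle $\nabla f_i^*$: the same three bounds.
\item[(c)] With the matrix $E$ and the locally dual oracle $\nabla h_i^*$:
$N=O(\sqrt{L_t/\mu_t}\log\frac D\eps)$ oracle calls per node and
$O(N\sqrt{\chi(W)})$ communication rounds.
\end{enumerate}
\end{theorem}

The theorem also covers the other accuracy measures of \cite{source}. Indeed,
$\norm{\bx-\bx^*}\le\eps$ implies
\[
 |F(\bx)-F(\bx^*)|\le\norm{\nabla F(\bx^*)}\,\eps+\frac L2\eps^2,\qquad
 \norm{\mA\bx}\le\sigma_{\max}(\mA)\,\eps
\]
for every constraint matrix $\mA$ with $\mA\bx^*=0$, so only the argument of the
logarithm changes. As $\chi\ge1$, the theorem also implies the weaker bounds that
\cite{source} states before applying Chebyshev acceleration.

We now merge the consensus constraint and the affine constraint. Put
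\[
 \mQ=2L\,(\mI-P_W\otimes P_{B^\top B}).
\]
Take orthonormal eigenbases of $W$ and of $B^\top B$. The products $u\otimes v$
of their elements form an orthonormal eigenbasis of $P_W\otimes P_{B^\top B}$. By
Lemma~\ref{lem:filter}, the eigenvalue is $1$ if $Wu=0$ and $Bv=0$, and it lies
in $[-1/2,1/2]$ otherwise. Therefore $\mQ$ is symmetric,
$\kernel\mQ=\{\one\otimes x:Bx=0\}$, and
\begin{equation}\label{eq:spectrum}
 \text{all nonzero eigenvalues of $\mQ$ lie in $[L,3L]$.}
\end{equation}
In particular, $\norm{\by}_\mQ^2\le\norm{\mQ\by}^2/L$ for all $\by$. The point
$\bx^*$ minimizes $F$ over $\kernel\mQ$, so $\nabla F(\bx^*)$ is orthogonal to
$\kernel\mQ$. Hence there is $\by^*\in\range\mQ$ with
\begin{equation}\label{eq:kkt}
 \nabla F(\bx^*)=-\mQ\by^*,\qquad\mQ\bx^*=0.
\end{equation}

Since $P_W\otimes P_{B^\top B}=(P_W\otimes\mI)(\mI\otimes P_{B^\top B})$, one
multiplication by $\mQ$ costs $O(\sqrt{\chi(W)})$ communication rounds and
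$O(\sqrt{\chi(B^\top B)})$ local multiplications by $B$ and $B^\top$. To prove
(a) and (b), it remains to reach accuracy $\eps$ with
$O(\sqrt\kappa\log(D/\eps))$ oracle calls and multiplications by $\mQ$.

\section{Primal Approach}\label{sec:primal}

We run the method of multipliers and give each subproblem the same number of fast
gradient steps.

\begin{algorithm}[H]
\caption{Method of multipliers with a fixed inner loop}\label{alg:primal}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bx^0\in\R^{md}$, $\by^0=0$, $T=\lceil40\sqrt\kappa\rceil$
\FOR{$k=0,1,2,\ldots$}
\STATE $\bx^{k+1}=\FGM_T(G_k,4L,\bx^k)$, where
       $G_k(\bx)=F(\bx)+\frac12\norm{\bx+\by^k}_\mQ^2$
\STATE $\by^{k+1}=\by^k+\bx^{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The function $G_k$ is strongly convex, and it is $4L$-smooth by
\eqref{eq:spectrum}. Its gradient $\nabla F(\bx)+\mQ(\bx+\by^k)$ costs one oracle
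call and one multiplication by $\mQ$. We measure pairs $\bz=(\bx,\by)$ in the
seminorm
\[
 \pnorm{\bz}=\big(\mu\norm{\bx}^2+\norm{\by}_\mQ^2\big)^{1/2}
\]
and write $\bz^k=(\bx^k,\by^k)$, $\bz^*=(\bx^*,\by^*)$.

\begin{lemma}\label{lem:contraction}
For every $k\ge0$ we have
$\pnorm{\bz^{k+1}-\bz^*}\le0.9\,\pnorm{\bz^k-\bz^*}$.
\end{lemma}
\begin{proof}
Let $\hat\bz=(\hat\bx,\hat\by)$ be the result of an exact step: $\hat\bx$
minimizes $G_k$ and $\hat\by=\by^k+\hat\bx$. Then
$\nabla F(\hat\bx)=-\mQ\hat\by$.

\emph{The exact step approaches the solution.} Put $\ba=\hat\by-\by^*$ and
$\bb=\by^k-\by^*$. By \eqref{eq:kkt}, we have
$\nabla F(\hat\bx)-\nabla F(\bx^*)=-\mQ\ba$ and
$\mQ(\hat\bx-\bx^*)=\mQ(\ba-\bb)$. Hence
\[
 \Delta:=\angles{\nabla F(\hat\bx)-\nabla F(\bx^*),\hat\bx-\bx^*}
 =\angles{\mQ\ba,\bb-\ba}
 =\tfrac14\norm{\bb}_\mQ^2-\norm{\ba-\tfrac12\bb}_\mQ^2 .
\]
By \eqref{eq:monotone} and \eqref{eq:spectrum}, we have
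$\mu\norm{\hat\bx-\bx^*}^2\le\Delta$ and
$\norm{\ba}_\mQ^2\le\norm{\mQ\ba}^2/L\le\Delta$. Adding these gives
\begin{equation}\label{eq:exact}
 \pnorm{\hat\bz-\bz^*}^2\le2\Delta\le\tfrac12\norm{\bb}_\mQ^2
 \le\tfrac12\pnorm{\bz^k-\bz^*}^2 .
\end{equation}

\emph{The computed step is close to the exact one.} Put $\be=\bx^{k+1}-\hat\bx$,
so that $\bz^{k+1}-\hat\bz=(\be,\be)$. Expand $G_k$ at $\hat\bx$, where its
gradient vanishes. The remainder is at least $\frac\mu2\norm{\be}^2$ for $F$ and
exactly $\frac12\norm{\be}_\mQ^2$ for the quadratic term. Together with
Lemma~\ref{lem:fgm} and $16L/T^2\le\mu/100$, this gives
\begin{equation}\label{eq:inexact}
\begin{split}
 \pnorm{\bz^{k+1}-\hat\bz}^2=\mu\norm{\be}^2+\norm{\be}_\mQ^2
 &\le2\big(G_k(\bx^{k+1})-G_k(\hat\bx)\big)\\
 &\le\frac{16L}{T^2}\norm{\bx^k-\hat\bx}^2
 \le\frac1{100}\pnorm{\bz^k-\hat\bz}^2 .
\end{split}
\end{equation}

Finally, let $r=\pnorm{\bz^k-\bz^*}$. By \eqref{eq:exact}, \eqref{eq:inexact} and
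the triangle inequality,
\[
 \pnorm{\bz^{k+1}-\bz^*}
 \le\frac1{10}\pnorm{\bz^k-\hat\bz}+\pnorm{\hat\bz-\bz^*}
 \le\frac1{10}\Big(r+\frac r{\sqrt2}\Big)+\frac r{\sqrt2},
\]
which is at most $0.9\,r$. \qed
\end{proof}

Since $\by^0=0$ and $\norm{\by^*}_\mQ^2\le\norm{\nabla F(\bx^*)}^2/L$, the lemma
yields
\[
 \norm{\bx^k-\bx^*}\le0.9^k
 \Big(\norm{\bx^0-\bx^*}^2+\frac{\norm{\nabla F(\bx^*)}^2}{\mu L}\Big)^{1/2}
 \le0.9^kD .
\]
So $O(\log(D/\eps))$ iterations are enough. Each of them makes
$T=O(\sqrt\kappa)$ oracle calls and multiplications by $\mQ$. This proves
Theorem~\ref{thm:main}(a).

\begin{remark}
The first line of \eqref{eq:inexact} is the reason why no logarithm is lost. The
optimality gap of the subproblem bounds the error in $\bx$ and the error in the
multiplier at once, with exactly the weights of our seminorm. If we tracked only
$\norm{\be}$ and used $\norm{\be}_\mQ^2\le3L\norm{\be}^2$, the argument would ask
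the inner loop to reduce its error by a factor of order $\sqrt\kappa$ rather than
by a constant.
\end{remark}

\section{Globally Dual Approach}\label{sec:global}

With the dual oracle, it is enough to restart the fast gradient method on the
dual problem. On the Euclidean space $\range\mQ$, define
\[
 \Phi(\by)=F^*(-\mQ\by),\qquad\bx(\by)=\nabla F^*(-\mQ\by).
\]
The gradient $\nabla\Phi(\by)=-\mQ\bx(\by)$ costs one dual oracle call and two
multiplications by $\mQ$. By \eqref{eq:kkt}, $\bx(\by^*)=\bx^*$ and
$\nabla\Phi(\by^*)=0$. The function $F^*$ is $1/L$-strongly convex and
$1/\mu$-smooth, and $L\norm{\by}\le\norm{\mQ\by}\le3L\norm{\by}$ on $\range\mQ$.
Therefore $\Phi$ is $L$-strongly convex and $9\kappa L$-smooth, and $\by^*$ is
its minimizer.

Let $\by^0=0$ and $\by^{k+1}=\FGM_T(\Phi,9\kappa L,\by^k)$ with
$T=\lceil12\sqrt\kappa\rceil$. By Lemma~\ref{lem:fgm},
\[
 \norm{\by^{k+1}-\by^*}^2\le\frac2L\big(\Phi(\by^{k+1})-\Phi(\by^*)\big)
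 \le\frac{36\kappa}{T^2}\norm{\by^k-\by^*}^2\le\frac14\norm{\by^k-\by^*}^2 .
\]
The map $\nabla F^*$ is $1/\mu$-Lipschitz and
$\norm{\by^*}\le\norm{\nabla F(\bx^*)}/L$, so
\begin{equation}\label{eq:dualrate}
 \norm{\bx(\by^k)-\bx^*}\le\frac{3L}{\mu}\norm{\by^k-\by^*}
 \le3\cdot2^{-k}\,\frac{\norm{\nabla F(\bx^*)}}{\mu}\le3\cdot2^{-k}D .
\end{equation}
Again $O(\log(D/\eps))$ iterations of $O(\sqrt\kappa)$ steps each are enough.
This proves Theorem~\ref{thm:main}(b).

\section{Locally Dual Approach}\label{sec:local}

The substitution $x=Et$ turns \eqref{eq:problem} into the problem
$\min_t\sum_ih_i(t)$, whose solution $t^*$ satisfies $Et^*=x^*$. This is an
instance of \eqref{eq:problem} with constants $\mu_t$, $L_t$ and a zero constraint
matrix. Apply the method of Section~\ref{sec:global} to it. Its oracle is
$\nabla h_i^*$, and its matrix $\mQ=2L_t(\mI-P_W\otimes\mI)$ involves
communication only.

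We have $\mu_t\ge\mu$ and
$\norm{\nabla h_i(t^*)}=\norm{E^\top\nabla f_i(x^*)}\le\norm{\nabla f_i(x^*)}$.
Hence, by \eqref{eq:dualrate}, the output $\col(t_1,\ldots,t_m)$ after $k$
iterations lies within $3\cdot2^{-k}D$ of $\one\otimes t^*$. Agent $i$ returns
$x_i=Et_i$, which leaves the error unchanged because $E$ is an isometry. The total
cost is
\begin{align*}
 &N=O\Big(\sqrt{L_t/\mu_t}\,\log\frac D\eps\Big)\ \text{oracle calls per node},\\
 &O\big(N\sqrt{\chi(W)}\big)\ \text{communication rounds}.
\end{align*}
This proves part (c) and completes the proof of Theorem~\ref{thm:main}.

\end{document}
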